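\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of Universal Approximation on the Hypersphere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\maketitle

\begin{abstract}
Finite mixtures of von Mises--Fisher densities are dense, in the uniform norm, among the continuous probability densities on the hypersphere $S^m$. Ng and Kwong proved this by smoothing the target density with a spherical convolution and then discretizing the convolution. We write down the mixture directly and prove their theorem by integrating one pointwise inequality. The proof needs only the compactness of $S^m$ and two elementary bounds for the exponential function.
\end{abstract}

\section{Introduction}
A basic reason for modelling data by finite mixtures is that a simple family of components can reproduce a very large class of densities. On Euclidean space, results of this kind are available for normal mixtures \citep{bacharoglou2010} and for general location-scale mixtures \citep{nguyen2020}.

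Directional observations lie on the hypersphere $S^m := \{x \in \mathbb{R}^{m+1} : \|x\| = 1\}$, $m \ge 1$. There the usual component is the von Mises--Fisher density with mean direction $\mu \in S^m$ and concentration $\kappa > 0$,
$$ f_{m+1}(x;\mu,\kappa) = c_{m+1}(\kappa) \exp(\kappa \langle x, \mu \rangle), \quad x \in S^m . $$
The constant $c_{m+1}(\kappa)$ makes the integral with respect to surface measure equal to one, and by rotation invariance it does not depend on $\mu$. Mixtures of these densities are used, for instance, to cluster text and gene expression data \citep{banerjee2005}.

\citet{ng2020} showed that every continuous density $f$ on $S^m$ is a uniform limit of finite von Mises--Fisher mixtures, each with a common integer concentration. Their proof has three stages. They approximate $f$ by a spherical convolution, using a convergence theorem of \citet{menegatto1997} whose tail condition they check by comparing integrals over two caps. They then fix the concentration and approximate the convolution by Riemann sums, obtaining uniformity from a finite cover and a common refinement of partitions. Lastly, they apply the mean value theorem on connected cells to make the weights add up to one.

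Related arguments also pass through a convolution. \citet{petrov2024} make the first two stages quantitative for Lipschitz functions. \citet{nguyen2020} smooth and then discretize on Euclidean space, and they avoid the third stage by taking the masses of the cells as weights. Transferred to the sphere, their method gives the simplest earlier route that we know. It still needs a convergence theorem for convolutions, a check of its tail condition, and a second limit at fixed concentration, governed by the modulus of continuity of the kernel. A longer route is through the uniform consistency of directional kernel density estimators \citep{bai1988}.

In this paper we compare the finite mixture with $f$ itself. Moving the mean direction of a component of concentration $n$ by at most $n^{-2}$ changes its density by a \emph{relative} error of at most $2/n$. A relative error can be integrated against the component however tall its peak is. The mean directions can therefore be fixed in advance, independently of $f$, and only the limit $n \to \infty$ is needed. The comparison of caps is replaced by the inequality $e^u \ge \max(u,0)$. No convolution theorem, Riemann sum lemma or other approximation result is used.

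The ingredients are classical, and the contribution is their combination into a short proof. Integrals over cells appear as coefficients in Kantorovich's variant of the Bernstein polynomials, and the separation of near and far points is the one in Bernstein's proof of the Weierstrass theorem; see \citet{lorentz1953} for both. Our cells and weights are formed as in \citet[Lemma~2]{nguyen2020}. Bounding the ratio of two nearby members of an exponential family is also a standard device.

Section \ref{sec:background} fixes the notation. Section \ref{sec:main} defines the mixture and states the theorem, and Section \ref{sec:proof} contains the proof.

\section{Background}
\label{sec:background}
We write $d\omega_m$ for the surface measure on $S^m$ and $\omega_m$ for its total mass. All densities are taken with respect to $d\omega_m$. For an integer $n \ge 1$, let
$$ K_n(t) := c_{m+1}(n)\, e^{nt}, \quad t \in [-1,1] . $$
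This function is positive and increasing. Since $y \mapsto K_n(\langle x,y \rangle)$ is the von Mises--Fisher density with mean direction $x$ and concentration $n$,
\begin{equation}
\label{mass}
\int_{S^m} K_n(\langle x,y \rangle)\, d\omega_m(y) = 1, \quad x \in S^m .
\end{equation}
The value of $c_{m+1}(n)$ will not be needed.

\section{Main Result}
\label{sec:main}
For each $n$, use compactness to cover $S^m$ by finitely many Euclidean balls of radius $n^{-2}$ with centres $y_1, \ldots, y_N \in S^m$. Let $U_k$ be the set of points of $S^m$ that lie in the $k$th ball and in no earlier one. These Borel sets partition $S^m$. Given a probability density $f$, define
\begin{equation}
\label{mixture}
g_n(x) := \sum_{k=1}^{N} \pi_k K_n(\langle x, y_k \rangle), \qquad \pi_k := \int_{U_k} f(y)\, d\omega_m(y) .
\end{equation}
The weights $\pi_k$ are non-negative and add up to one. The second assertion below is Theorem 1 of \citet{ng2020}.

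\begin{theorem}
\label{main}
If $f$ is a continuous probability density on $S^m$, then $g_n \to f$ uniformly. In particular, for every $\delta > 0$ there are positive integers $n$ and $N$, points $y_1, \ldots, y_N \in S^m$ and weights $\pi_1, \ldots, \pi_N > 0$ with $\sum_{k=1}^N \pi_k = 1$ for which
$$ \max_{x \in S^m} \bigg| f(x) - \sum_{k=1}^{N} \pi_k K_n(\langle x, y_k \rangle) \bigg| < \delta . $$
\end{theorem}

\section{Proof of Theorem \ref{main}}
\label{sec:proof}
We begin with two consequences of the identity $K_n(s) = e^{n(s-t)} K_n(t)$.

\begin{lemma}
\label{kernel}
\textup{(a)} If $x, y, z \in S^m$ and $\|z-y\| \le n^{-2}$, then
$$ \big| K_n(\langle x,z \rangle) - K_n(\langle x,y \rangle) \big| \le \frac{2}{n}\, K_n(\langle x,y \rangle) . $$
\textup{(b)} For each $\rho \in (0,1)$, we have $K_n(\rho) \to 0$ as $n \to \infty$.
\end{lemma}

\begin{proof}
(a) The ratio $K_n(\langle x,z \rangle)/K_n(\langle x,y \rangle)$ is $e^u$ with $u = n \langle x, z-y \rangle$. Since $|u| \le 1/n \le 1$, we have $|e^u - 1| \le 2|u| \le 2/n$.

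(b) Fix any $x \in S^m$. By \eqref{mass} and $e^u \ge \max(u,0)$,
$$ \frac{1}{K_n(\rho)} = \int_{S^m} e^{n(\langle x,y \rangle - \rho)}\, d\omega_m(y) \ge n \int_{S^m} \max(\langle x,y \rangle - \rho, 0)\, d\omega_m(y) . $$
The last integral does not depend on $n$. It is positive, because its integrand is continuous, non-negative, and positive at $y = x$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\delta > 0$ and $M := \max f$. As $f$ is uniformly continuous and $\|x-y\|^2 = 2 - 2\langle x,y \rangle$, there is a $\rho \in (0,1)$ such that $|f(y) - f(x)| \le \delta/2$ whenever $\langle x,y \rangle \ge \rho$. For all other pairs $x,y$ we have $|f(y) - f(x)| \le M$ and $K_n(\langle x,y \rangle) \le K_n(\rho)$. Together with Lemma \ref{kernel}(a), this gives, for all $x \in S^m$ and $y \in U_k$,
\begin{align*}
\big| f(y) K_n(\langle x,y_k \rangle) - f(x) K_n(\langle x,y \rangle) \big|
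&\le \Big( \frac{2M}{n} + |f(y) - f(x)| \Big) K_n(\langle x,y \rangle) \\
&\le \Big( \frac{2M}{n} + \frac{\delta}{2} \Big) K_n(\langle x,y \rangle) + M K_n(\rho) .
\end{align*}
Integrate over $y \in U_k$ and sum over $k$. By \eqref{mass} and \eqref{mixture},
$$ |g_n(x) - f(x)| \le \frac{2M}{n} + \frac{\delta}{2} + M \omega_m K_n(\rho) . $$
The right-hand side does not depend on $x$, and by Lemma \ref{kernel}(b) it is less than $\delta$ for all large $n$. This proves the first assertion. Deleting the terms with $\pi_k = 0$ from \eqref{mixture} gives the second.
\end{proof}

\end{document}
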